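\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\auto}{\mathcal A}
\newcommand{\Inf}{\mathtt{Inf}_{d,N}}
\newcommand{\Sup}{\mathtt{Sup}_{d,N}}

\title{On the Size of Separating Automata\\ for Disjunctions of Mean Payoff Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anand, Fijalkow, Goubault-Larrecq, Leroux, and Ohlmann constructed separating automata of size $O(n\log(n)\cdot dN)$ for disjunctions of $d$ mean payoff objectives, on graphs with $n$ vertices and weights in $[-N,N]$, and asked for a matching lower bound. We determine the optimal size up to an absolute constant factor, for all $n,N\ge1$ and $d\ge2$. Their bound is optimal when $\log N\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and is off by a factor $\log n$ when $N=2^n$. We then replace the infimum limit by the supremum limit, a case their construction does not cover. For $2\le d\le n$ and $N\le 2^{dn}$ the optimal size becomes $(\Theta(nN/d))^{d^2}$. In particular, two positionally determined objectives with separating automata of size $n$ can have a positionally determined disjunction requiring $\Omega(n^4)$ states. Our upper bounds use deterministic automata, and our lower bounds also hold for non-deterministic ones.
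\end{abstract}

\section{Introduction}

A separating automaton reduces games of a given size to safety games, at a cost proportional to its number of states. Boja{\'n}czyk and Czerwi{\'n}ski~\cite{BC18} identified such an automaton in the first quasipolynomial algorithm for parity games. Czerwi{\'n}ski, Daviaud, Fijalkow, Jurdzi{\'n}ski, Lazi{\'c}, and Parys~\cite{CDFJLP19} then proved that quasipolynomial size is unavoidable for parity, and Fijalkow, Gawrychowski, and Ohlmann~\cite{FGO20} gave upper and lower bounds for mean payoff.

Anand, Fijalkow, Goubault-Larrecq, Leroux, and Ohlmann~\cite{AFGLO21} used these automata as building blocks for disjunctions of objectives (see also~\cite{CFGO22}). For a disjunction of $d$ mean payoff objectives, they arrange counters of various sizes along a universal sequence and obtain $O(n\log(n)\cdot dN)$ states. They ask whether this is optimal. They also point out that their construction needs mean payoff to be defined by an infimum limit, although for a single objective the choice of limit makes no difference.

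\vskip1em
This paper measures the cost of the disjunction for both limits. For the infimum limit, and all $n,N\ge1$ and $d\ge2$, the least size of a separating automaton is
\[
\Theta\left(d\cdot n\cdot N^{1-1/n}\cdot\log\left(2+\frac{n}{\log(2N)}\right)\right).
\]
So the factors $d$, $n$, $N$, and $\log n$ are all needed at once when $\log N\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and the logarithm fades away as the weights approach $2^n$. For the supremum limit, provided $2\le d\le n$ and $N\le2^{dn}$, the least size is
\[
\left(\Theta\left(\frac{nN}{d}\right)\right)^{d^2}.
\]
For fixed $d$ and $N$ this is of order $n^{d^2}$, whereas the product of the $d$ individual automata has only $O(n^d)$ states. This limits how far black box constructions can be generalised. To our knowledge, the best previous lower bound for either objective was the bound $N^{1-1/n}$ inherited from a single mean payoff objective~\cite{FGO20}.

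\vskip1em
Section~\ref{sec:prelim} describes the strongly connected components of a separating automaton by means of potentials. Section~\ref{sec:inf} treats the infimum limit and Section~\ref{sec:sup} the supremum limit. Related work is discussed further in Subsections~\ref{subsec:infdiscussion} and~\ref{subsec:supdiscussion}.

\section{Preliminaries}
\label{sec:prelim}

The notation $[i,j]$ stands for an interval of integers, and $\log$ for the binary logarithm. For $x\in\R^d$, we let $\|x\|$ be its maximum norm and $x^\perp$ its orthogonal complement. The unit vectors are $\mathbf e_1,\dots,\mathbf e_d$. Throughout, $n,N\ge1$ and $d\ge2$ are integers. Constants hidden in asymptotic notation are absolute unless a parameter is said to be fixed.

\subsection{Graphs and automata}

\paragraph*{Graphs}
Graphs are finite and directed, with edges $(v,c,v')$ labelled by colours $c\in[-N,N]^d$. The size $|G|$ counts the vertices of $G$. The weight $w(z)\in\Z^d$ of a finite word or path $z$ is the sum of its colours. A cycle is a non-empty closed path, not necessarily simple. A \emph{component} is a maximal strongly connected subgraph.

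\paragraph*{Objectives}
An objective $W$ is a set of infinite words of colours. A graph satisfies $W$ if the labels of its infinite paths all belong to $W$. We study the two objectives
\begin{align*}
\Inf&=\Big\{c_1c_2\cdots\ :\ \exists i\in[1,d],\ \liminf_t \tfrac1t\, w(c_1\cdots c_t)_i\ge0\Big\},\\
\Sup&=\Big\{c_1c_2\cdots\ :\ \exists i\in[1,d],\ \limsup_t \tfrac1t\, w(c_1\cdots c_t)_i\ge0\Big\}.
\end{align*}
Both are prefix independent: changing a finite prefix does not affect membership. Both are positionally determined: in a finite game, a player who can ensure the objective can do so without memory~\cite{Kop06,VCDHRR15}.

\paragraph*{Separating automata}
An automaton $\auto$ is a graph with an initial vertex, and it accepts the labels of the infinite paths starting there. Its vertices are called states, and we assume that they are all reachable. It is deterministic if no state has two outgoing edges of the same colour.

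\begin{definition}
An automaton is $(n,W)$-separating if it accepts only words of $W$, and accepts the label of every infinite path in every graph of size at most $n$ satisfying $W$. It is $(n,W)$-separating for strongly connected graphs if the second condition is only required of strongly connected graphs.
\end{definition}

This is the definition of~\cite{AFGLO21}, except that we do not impose determinism. By prefix independence, every component of a separating automaton for $\Inf$ or $\Sup$ satisfies the objective.

\subsection{Potentials}

Let $\lambda\in\R^d$. A \emph{$\lambda$-potential} of a graph is a real valued function $\varphi$ on its vertices such that
\[
\varphi(v')\le\varphi(v)+\lambda\cdot c\qquad\text{for every edge }(v,c,v').
\]
One exists if and only if $\lambda\cdot w(C)\ge0$ for all cycles $C$. In that case we can take for $\varphi(v)$ the minimum of $\lambda\cdot w(\pi)$ over the possibly empty paths $\pi$ ending in $v$. In particular, a graph of size at most $k$ with an $\mathbf e_i$-potential has one with values in $[0,(k-1)N]$.

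The \emph{admissible} vectors for $\Inf$ are $\mathbf e_1,\dots,\mathbf e_d$. The admissible vectors for $\Sup$ are all non-zero vectors with non-negative coordinates. The next lemma is known: for $\Inf$ it is the decomposition property of~\cite{AFGLO21}, and for $\Sup$ it is the hyperplane separation idea of Chatterjee and Velner~\cite{CV13}.

\begin{lemma}\label{lem:potential}
Let $W$ be $\Inf$ or $\Sup$. A graph with a $\lambda$-potential for some admissible $\lambda$ satisfies $W$. The converse holds for strongly connected graphs.
\end{lemma}

\begin{proof}
With a $\lambda$-potential, $\lambda\cdot w(\pi)$ is bounded from below over all finite paths $\pi$. For $\lambda=\mathbf e_i$ this gives $\Inf$. Along a word outside $\Sup$, every coordinate of the weight of the prefixes tends to $-\infty$, so any non-zero $\lambda\ge0$ gives $\Sup$.

Conversely, let $H$ be strongly connected, with no potential for any admissible vector. In the case of $\Inf$, for each $i$ there is a simple cycle whose mean in coordinate $i$ is at most $-1/|H|$. Visit these cycles in turn forever, staying on the $i$-th until the running average of coordinate $i$ is below $-1/(2|H|)$. This path violates $\Inf$.

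In the case of $\Sup$, no non-zero $\lambda\ge0$ has $\lambda\cdot w(C)\ge0$ for all simple cycles $C$. By Farkas' lemma, some non-negative integer combination of the vectors $w(C)$ is negative in every coordinate. Insert sufficiently many copies of this combination into a cycle visiting all vertices. The resulting cycle is negative in every coordinate, and repeating it violates $\Sup$.
\end{proof}

We say that a component of $\auto$ \emph{hosts} a non-empty finite word $z$ if it contains a cycle labelled $z^t$ for some $t\ge1$. By the pigeonhole principle, every path of $\auto$ labelled $z^{|\auto|}$ contains such a cycle. Both lower bounds rely on the rigidity of cycles of weight zero, as does the lower bound of~\cite{FGO20}.

\begin{lemma}\label{lem:rigid}
Let $H$ be a component hosting $z$, and $\varphi$ a $\lambda$-potential of $H$. Then $\lambda\cdot w(z)\ge0$. If $\lambda\cdot w(z)=0$, then $\varphi(H)$ contains a translate of $\{\lambda\cdot w(u):u\text{ is a prefix of }z\}$.
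\end{lemma}

\begin{proof}
Summing the inequalities defining $\varphi$ along a cycle labelled $z^t$ gives $0\le t\,\lambda\cdot w(z)$. If this is an equality, then so is each of the summed inequalities.
\end{proof}

\subsection*{Existing constructions}

For the upper bounds we chain the counters of~\cite{FGO20} using the sequential product of~\cite{AFGLO21}.

\begin{lemma}\label{lem:counters}
Let $W$ be $\Inf$ or $\Sup$, let $\lambda^1,\dots,\lambda^s$ be admissible, and let $A_1,\dots,A_s\subseteq\R$ be finite and non-empty. Assume that every strongly connected graph of size at most $k$ satisfying $W$ has, for some $j$, a $\lambda^j$-potential with values in $A_j$. Then there is a deterministic $(k,W)$-separating automaton for strongly connected graphs of size $\sum_j|A_j|$.
\end{lemma}

\begin{proof}
The states are the pairs $(j,a)$ with $a\in A_j$, and the initial state is $(1,\max A_1)$. On reading $c$ in state $(j,a)$, the automaton moves to $(j,a')$ for the largest $a'\in A_j$ with $a'\le a+\lambda^j\cdot c$. If there is no such $a'$, it moves to $(j+1,\max A_{j+1})$ when $j<s$, and has no transition when $j=s$.

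An infinite run eventually keeps the same index $j$. On these states $(j,a)\mapsto a$ is a $\lambda^j$-potential, so the word read is in $W$. Now consider a path in a graph with a $\lambda^j$-potential $\varphi$ taking values in $A_j$. If the run reaches index $j$, then $a\ge\varphi(v)$ at that time, where $v$ is the current vertex. Each later transition keeps the index $j$ and preserves this inequality. So the run is infinite, whether or not it reaches index $j$.
\end{proof}

Let $u_0$ be the empty sequence, and let $u_n$ be the concatenation of $u_{\lfloor n/2\rfloor}$, $(n)$, and $u_{n-1-\lfloor n/2\rfloor}$. Depth $j\ge0$ of this recursion contributes at most $2^j$ entries to $u_n$, each between $1$ and $n/2^j$. Sums over $u_n$ are taken with multiplicity.

\begin{theorem}[{\cite[Section 4.1]{AFGLO21}}]\label{thm:sequence}
Let $W$ be prefix independent and positionally determined. For $k\in[1,n]$, let $\auto_k$ be a deterministic $(k,W)$-separating automaton for strongly connected graphs. Then there is a deterministic $(n,W)$-separating automaton of size at most $\sum_{k\in u_n}|\auto_k|$.
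\end{theorem}

We also use a construction of Alon, Bukh, and Sudakov.

\begin{theorem}[{\cite[Theorem 1.3(a)]{ABS09}}]\label{thm:abs}
For all $k,N\ge1$, some subset of $\Z/N\Z$ of size $O(N^{1-1/k})$ contains a translate of every subset with at most $k$ elements.
\end{theorem}

In the degenerate cases, a singleton works for $k=1$, and the whole group works when $N$ is bounded or at most $k$.

\section{Disjunction of mean payoff with the infimum limit}
\label{sec:inf}

\begin{theorem}\label{thm:inf}
Let $n,N\ge1$ and $d\ge2$. The least size of an $(n,\Inf)$-separating automaton, with or without determinism, is
\[
\Theta\left(d\cdot n\cdot N^{1-1/n}\cdot\log\left(2+\frac{n}{\log(2N)}\right)\right).
\]
\end{theorem}

In this section we write $\ell=\log(2N)\ge1$ and $\alpha_k=N^{1-1/k}$.

\subsection{A lower bound for the infimum limit}

We first obtain one inequality for each $k\in[1,n]$, from graphs whose components have size $k$. We then show that a component of the automaton cannot contribute efficiently to many of these inequalities. For a component $H$, let
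\[
f_k(H)=\min\left(1,\ \binom{|H|}{k}\Big/N^{k-1}\right).
\]

\begin{lemma}\label{lem:onescale}
Let $\auto$ be $(n,\Inf)$-separating and $k\in[1,n]$. Then $\sum_Hf_k(H)\ge dn/(4k)$, where $H$ ranges over the components of $\auto$.
\end{lemma}

\begin{proof}
For $i\in[1,d]$ and $g\in[1,N]^{k-1}$, consider the word of length $2k-1$ whose $i$-th coordinate reads
\[
0,\ g_1,\dots,g_{k-1},\ -g_{k-1},\dots,-g_1,
\]
and whose other coordinates are constantly $-1$. We call these $dN^{k-1}$ words \emph{tests}. The test $z$ given by $(i,g)$ labels a cycle from $0$ in a graph $G_z$ with the $k$ vertices
\[
P_g=\{0,\ g_1,\ g_1+g_2,\ \dots,\ g_1+\dots+g_{k-1}\},
\]
obtained by following the partial sums of coordinate $i$. The identity is an $\mathbf e_i$-potential of $G_z$.

\vskip1em
We claim that a component $H$ hosts at most $N^{k-1}f_k(H)$ tests. By Lemma~\ref{lem:potential} it has an $\mathbf e_i$-potential $\varphi$ for some $i$. By Lemma~\ref{lem:rigid}, it hosts only tests with this index $i$, and if it hosts $(i,g)$ then $\varphi(H)$ contains a translate of $P_g$. Such a translate determines $g$. So the number of hosted tests is at most $\binom{|H|}{k}$, and also at most $N^{k-1}$.

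\vskip1em
List the components as $H_1,H_2,\dots$ in topological order, and let $m=\lfloor n/k\rfloor$. Given tests $z_1,\dots,z_t$ with $t\le m$, take disjoint copies of $G_{z_1},\dots,G_{z_t}$. Add an edge, coloured by the zero vector, from vertex $0$ of each copy to vertex $0$ of the next. This graph has size at most $n$ and satisfies $\Inf$, since every infinite path ends up in one copy. Hence $\auto$ accepts
\[
z_1^{|\auto|}\ 0\ z_2^{|\auto|}\ 0\cdots0\ z_t^\omega.
\]
It follows that there are indices $a_1\le\dots\le a_t$ such that $H_{a_1},\dots,H_{a_t}$ host $z_1,\dots,z_t$ respectively. We call such a sequence of indices a placement of $z_1,\dots,z_t$.

We construct indices $1=j_0\le j_1\le\dots\le j_m$ and tests $z_1,\dots,z_m$ such that every placement of $z_1,\dots,z_t$ has $a_t\ge j_t$. Assume this is done up to $t-1$. For every test $z$ the sequence $z_1,\dots,z_{t-1},z$ has a placement, so $z$ is hosted by some $H_a$ with $a\ge j_{t-1}$. Let $j_t$ be least such that every test is hosted by some $H_a$ with $j_{t-1}\le a\le j_t$. Choose for $z_t$ a test hosted by no $H_a$ with $j_{t-1}\le a<j_t$. This maintains the property.

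The components with indices in $[j_{t-1},j_t]$ host all $dN^{k-1}$ tests, so by the claim their values of $f_k$ add up to at least $d$. Since $f_k\le1$, those with $j_{t-1}<a\le j_t$ contribute at least $d-1$. These ranges are disjoint, and therefore $\sum_Hf_k(H)\ge(d-1)m\ge dn/(4k)$.
\end{proof}

\begin{lemma}\label{lem:allscales}
Every component $H$ satisfies $\sum_{k=1}^n\alpha_kf_k(H)\le7|H|$.
\end{lemma}

\begin{proof}
Let $s=|H|$. From $\binom sk\le(\mathrm es/k)^k$ and $\alpha_k^k=N^{k-1}$ we get
\begin{equation}\label{eq:f}
f_k(H)\le\min\left(1,\left(\frac{\mathrm es}{k\alpha_k}\right)^k\right).
\end{equation}
Let $K$ be the largest $k\le n$ with $k\alpha_k\le2\mathrm es$, which exists since $\alpha_1=1$. As $\alpha_k$ is non-decreasing, the terms with $k\le K$ add up to at most $K\alpha_K\le2\mathrm es$. For $k>K$ we have $k\ge2$ and
\[
\alpha_kf_k(H)\le\frac{\mathrm es}{k}\left(\frac{\mathrm es}{k\alpha_k}\right)^{k-1}\le\frac{\mathrm es}{2}\cdot2^{-(k-1)}.
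\]
These terms add up to at most $\mathrm es/2$, and $5\mathrm e/2<7$.
\end{proof}

The lower bound of Theorem~\ref{thm:inf} follows. Multiplying the inequality of Lemma~\ref{lem:onescale} by $\alpha_k$, summing over $k$, and applying Lemma~\ref{lem:allscales} gives
\[
|\auto|\ge\frac{dn}{28}\sum_{k=1}^n\frac{\alpha_k}{k}.
\]
Assume first that $n\ge4\ell$. We have $\alpha_k\ge N/2$ for $k\ge\ell$, so the sum is at least $\frac N2\ln\frac{n}{2\ell}$, which is $\Omega(N\log(2+n/\ell))$. If $n<4\ell$, then $\log(2+n/\ell)\le3$ and we use only $k=n$. Inequality~\eqref{eq:f} implies $f_n(H)\le\mathrm e|H|/(n\alpha_n)$, so Lemma~\ref{lem:onescale} gives $|\auto|\ge dn\alpha_n/(4\mathrm e)$.

\subsection{Separating automata for the infimum limit}

We now prove the upper bound of Theorem~\ref{thm:inf}. Let $k\in[1,n]$, let $X\subseteq\Z/N\Z$ be given by Theorem~\ref{thm:abs}, and set
\[
A=\{a\in[0,kN-1]:a\bmod N\in X\}.
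\]
A strongly connected graph of size at most $k$ satisfying $\Inf$ has, for some $i$, an $\mathbf e_i$-potential with values in $[0,(k-1)N]$. This potential takes at most $k$ values, so adding a suitable constant from $[0,N-1]$ moves them all into $A$. Lemma~\ref{lem:counters}, applied to the $d$ pairs $(\mathbf e_i,A)$, gives an automaton $\auto_k$ of size $O(dk\alpha_k)$.

To apply Theorem~\ref{thm:sequence}, we group the entries of $u_n$ by depth:
\[
\sum_{k\in u_n}k\alpha_k\ \le\sum_{j:\,2^j\le n}nN^{1-2^j/n}\ =\ n\alpha_n\sum_{j:\,2^j\le n}N^{-(2^j-1)/n}\ \le\ 2n\alpha_n\sum_{j\ge0}2^{-(2^j-1)\ell/n}.
\]
The quantity $(2^j-1)\ell/n$ is below $1$ for $O(\log(2+n/\ell))$ values of $j$. It at least doubles when $j$ increases by one, so the remaining terms add up to $O(1)$. This completes the proof of Theorem~\ref{thm:inf}.

\subsection{The cost of using separating automata for the infimum limit}
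\label{subsec:infdiscussion}

Theorem~\ref{thm:inf} answers the question of~\cite{AFGLO21} for disjunctions of mean payoff objectives.

\begin{corollary}
Let $n,d\ge2$, and fix $\varepsilon>0$. The least size of an $(n,\Inf)$-separating automaton is $\Theta(n\log(n)\cdot dN)$ if $\log N\le n^{1-\varepsilon}$. It is $\Theta(dnN^{1-1/n})$ if $N\ge2^n$.
\end{corollary}

One mean payoff objective needs only $O(nN)$ states~\cite{FGO20}, so the logarithm is caused by the disjunction, and appears already for $d=2$ and $N=1$. For $N=1$, Lemma~\ref{lem:onescale} counts the components of size at least $k$, and summing over $k$ is the argument used for universal trees in~\cite{CDFJLP19}. Counting translates of the sets $P_g$ goes back to~\cite{FGO20}. What lets the two bounds multiply is Lemma~\ref{lem:allscales}, which accounts for automata that spread the tests of one size over many small components.

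These bounds concern the reduction to safety games, and are not lower bounds on solving the games. Velner et al.~\cite{VCDHRR15} solve them with $O(dn)$ calls to an algorithm for mean payoff games, for which a recent preprint gives a quasipolynomial algorithm with weights in binary~\cite{OpenAI26}.

\section{Disjunction of mean payoff with the supremum limit}
\label{sec:sup}

\begin{theorem}\label{thm:sup}
There are absolute constants $\kappa_1,\kappa_2>0$ such that the following holds for $2\le d\le n$ and $N\ge1$.
\begin{itemize}
\item Every $(n,\Sup)$-separating automaton has size at least $(\kappa_1nN/d)^{d^2}\cdot N^{-4d/n}$.
\item Some deterministic $(n,\Sup)$-separating automaton has size at most $(\kappa_2nN/d)^{d^2}$.
\end{itemize}
In particular, if moreover $N\le2^{dn}$, the least size is $(\Theta(nN/d))^{d^2}$.
\end{theorem}

The last sentence holds because then $N^{-4d/n}\ge16^{-d^2}$. In both bounds the exponent splits as $d(d-1)+d$. Up to factors $2^{O(d^2)}$, there are $(nN/d)^{d(d-1)}$ relevant directions $\lambda$, and each of them costs $(nN/d)^d$ states.

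\subsection{Separating automata for the supremum limit}

A relevant direction is determined by at most $d-1$ cycles. Each of them may be long, but they lie in the same small graph, and this saves the factor $d$ in $nN/d$.

\begin{lemma}\label{lem:fewdirections}
Let $k\ge1$ and $M=\lceil k/d\rceil N$. There is a set of at most $2^{O(d^2)}M^{d(d-1)}$ admissible vectors with the following property. Every strongly connected graph of size at most $k$ satisfying $\Sup$ has, for some $\lambda$ in this set, a $\lambda$-potential with values in $\{\lambda\cdot y:y\in[-kN,kN]^d\}$.
\end{lemma}

\begin{proof}
Let $H$ be such a graph. The vectors $\lambda\ge0$ with $\lambda\cdot w(C)\ge0$ for all simple cycles $C$ form a pointed polyhedral cone, which is non-zero by Lemma~\ref{lem:potential}. Let $\lambda$ generate an extreme ray. Then $\lambda^\perp$ is spanned by the unit vectors and the weights of simple cycles that it contains.

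Fix a vertex $v_0$ and a tree of shortest paths from $v_0$, where an edge of colour $c$ has length $\lambda\cdot c$. Let $p(v)\in[-kN,kN]^d$ be the weight of the tree path to $v$. Then $v\mapsto\lambda\cdot p(v)$ is a $\lambda$-potential with values in the required set. It remains to count the hyperplanes $\lambda^\perp$ arising as $H$ varies, since each of them determines $\lambda$ up to a positive factor.

For an edge $e=(v,c,v')$ let $x_e=p(v)+c-p(v')$, so that $\lambda\cdot x_e\ge0$. The weight of a cycle is the sum of the vectors $x_e$ along it. If this weight is in $\lambda^\perp$, then so is each of these vectors. Hence $\lambda^\perp$ has a basis consisting of unit vectors and of $r\le d-1$ vectors $x_e$.

List the endpoints of these $r$ edges, with repetitions, as $v_1,\dots,v_{2r}$ in depth first order. A depth first traversal crosses each tree edge twice, so
\[
\sum_{j=1}^{2r}\|p(v_j)-p(v_{j-1})\|\le2kN\le2dM.
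\]
Let $q_j=\lfloor p(v_j)/M\rfloor$, rounding each coordinate; thus $q_0=0$. We specify the basis by the following choices.
\begin{itemize}
\item The unit vectors, which determine $r$: at most $2^d$ choices.
\item The vectors $q_1,\dots,q_{2r}$. In each coordinate, the absolute values of the differences $q_j-q_{j-1}$ add up to at most $2d+2r\le4d$. This leaves at most $2^{2d}\binom{6d}{2d}\le2^{8d}$ choices per coordinate.
\item For each of the $r$ edges, the indices $j,j'$ of its source and target: at most $(2d)^{2d}$ choices in all.
\item For each of the $r$ edges, the vector $x_e$. Since $\|x_e-M(q_j-q_{j'})\|\le M+N\le2M$, there are at most $(5M)^d$ choices per edge.
\end{itemize}
The product is at most $2^{O(d^2)}M^{d(d-1)}$.
\end{proof}

Each set of values in Lemma~\ref{lem:fewdirections} has at most $(3dM)^d$ elements. So Lemma~\ref{lem:counters} gives automata $\auto_k$ of size at most $2^{O(d^2)}(\lceil k/d\rceil N)^{d^2}$. Grouping by depth shows that $\sum_{k\in u_n}k^2\le2n^2$, hence
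\[
\sum_{k\in u_n}\lceil k/d\rceil^{d^2}\le\lceil n/d\rceil^{d^2-2}\cdot2n^2\le2d^2\lceil n/d\rceil^{d^2}.
\]
Since $\lceil n/d\rceil\le2n/d$, Theorem~\ref{thm:sequence} yields the upper bound of Theorem~\ref{thm:sup}.

\subsection{A lower bound for the supremum limit}

We need many directions with two competing properties. The hyperplane $\lambda^\perp$ should be spanned by short integer vectors, so that a small graph can force the direction $\lambda$. It should contain no very short non-zero integer vector, so that potentials take many values.

\begin{lemma}\label{lem:manydirections}
For every integer $\rho\ge2$ there are at least $\rho^{d(d-1)}$ pairwise non-proportional vectors $\lambda$ with positive coordinates such that:
\begin{enumerate}
\item[(i)] every non-zero $z\in\lambda^\perp\cap\Z^d$ has $\|z\|\ge\rho/(2d)$;
\item[(ii)] the real vector space $\lambda^\perp$ has a basis $b_1,\dots,b_{d-1}\in\Z^d$ with $\sum_j\|b_j\|\le1500\,d\rho$.
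\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=[0,\rho-1]^d$ and $L=48\rho^{d-1}$, and draw $\lambda$ uniformly from $[1,L]^d$. A point $x\in B$ \emph{collides} if $\lambda\cdot x=\lambda\cdot x'$ for some other $x'\in B$. We call $\lambda$ \emph{good} if at most half of the points of $B$ collide. A good $\lambda$ takes at least $\rho^d/2$ values on $B$, hence on every translate of $B$.

\vskip1em
\noindent\textbf{At least half of the vectors are good.}
Let $z\in\Z^d$ be primitive, meaning that its coordinates have greatest common divisor $1$, and assume $h=\|z\|<\rho$. Say $|z_d|=h$. If $\lambda\cdot z=0$, then $\lambda_d$ is determined by the other coordinates, which satisfy $\sum_{i<d}\lambda_iz_i\equiv0\pmod h$. By primitivity this congruence has $h^{d-2}$ solutions in $(\Z/h\Z)^{d-1}$. Thus
\[
\Pr[\lambda\cdot z=0]\le\frac{h^{d-2}(L/h+1)^{d-1}}{L^d}=\frac{(1+h/L)^{d-1}}{hL}\le\frac2{hL},
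\]
where we used $(d-1)h/L\le(d-1)/(48\cdot2^{d-2})\le1/48$.

Fix $x\in B$. At most $(2h+1)^2\rho^{d-2}$ points of $B$ are within distance $h$ of $x$. Using $1/t=\sum_{h\ge t}1/(h(h+1))$ we obtain
\[
\sum_{x'\in B\setminus\{x\}}\frac1{\|x'-x\|}\le\sum_{h=1}^{\rho-1}\frac{(2h+1)^2\rho^{d-2}}{h(h+1)}+\sum_{h\ge\rho}\frac{\rho^d}{h(h+1)}\le6\rho^{d-1}.
\]
If $x$ collides with $x'$, then it also collides with the first integer point after $x$ on the segment to $x'$. That point lies in $B$ and differs from $x$ by a primitive vector. So $x$ collides with probability at most $12\rho^{d-1}/L=1/4$. By Markov's inequality, $\lambda$ is good with probability at least $1/2$.

\vskip1em
\noindent\textbf{Good vectors give many directions.}
Let $\lambda$ be good, and let $g\le L$ be the greatest common divisor of its coordinates. Its values on $B$ are multiples of $g$ in $[0,dL(\rho-1)]$, so $\rho^d/2\le dL\rho/g$, that is, $g\le96d$. Each direction therefore contains at most $96d$ good vectors. The number of directions is at least $L^d/(192d)\ge\rho^{d(d-1)}$.

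\vskip1em
\noindent\textbf{Good vectors satisfy (i).}
Let $z\in\lambda^\perp\cap\Z^d$ be non-zero with $\|z\|<\rho/(2d)$. The number of $x\in B$ with $x+z\in B$ exceeds $\rho^d(1-1/(2d))^d\ge\rho^d/2$. All these points collide, so $\lambda$ is not good.

\vskip1em
\noindent\textbf{Good vectors satisfy (ii).}
Let $\lambda$ be good, let $V$ be a subspace of codimension $j\ge1$ in $\lambda^\perp$, and set $R=(100d)^{1/j}$. We claim that $\lambda^\perp\setminus V$ contains an integer vector of norm at most $3\rho R$.

Equip the $j$-dimensional space $\lambda^\perp/V$ with the quotient norm. In its closed ball of radius $\rho R$ around $0$, choose a maximal set of points at mutual distances greater than $\rho$. The closed balls of radius $\rho$ around these points cover that ball, so by comparing volumes there are at least $R^j=100d$ of them. Lift them to points $t_1,t_2,\ldots\in\lambda^\perp$ of norm at most $\rho R$, and let $B_a=\lceil t_a\rceil+B$.

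For $y\in B_a$, the coordinates of $y-t_a$ are non-negative and less than $\rho$. Hence $\lambda\cdot y=\lambda\cdot(y-t_a)$ is one of the $48d\rho^d$ integers in $[0,dL\rho-1]$. There are at least $100d$ boxes $B_a$, and $\lambda$ takes at least $\rho^d/2$ values on each. So $\lambda\cdot y=\lambda\cdot y'$ for some $y\in B_a$ and $y'\in B_{a'}$ with $a\ne a'$. The integer vector $y-y'\in\lambda^\perp$ is within distance $\rho$ of $t_a-t_{a'}$. It is therefore outside $V$, and has norm at most $2\rho R+\rho\le3\rho R$. This proves the claim.

Starting from $V=\{0\}$ and applying the claim $d-1$ times gives a basis of total norm at most $300\rho\sum_{j=1}^{d-1}d^{1/j}$. Separating the terms with $j=1$, with $1<j<\log d$, and the others, the last sum is at most $d+\sqrt d\log d+2d\le5d$.
\end{proof}

The next lemma will bound the number of states spent on one direction. Its proof is the intersection argument of Szemer{\'e}di's cube lemma~\cite{Sze69}. We let the sides of the cube shrink geometrically, so that a small tree can connect all its corners.

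\begin{lemma}\label{lem:cube}
Let $\lambda\in\R^d$ and $r>0$ be such that every non-zero $z\in\lambda^\perp\cap\Z^d$ has $\|z\|\ge r$. Let $D_j$ be the set of integer vectors whose coordinates are non-negative and less than $r/4^j$. Let $J\ge0$ be an integer and $A\subseteq\R$ a finite set. Assume that for all $x_1\in D_1,\dots,x_J\in D_J$, the set $A$ contains a translate of
\begin{equation}\label{eq:cube}
\Big\{\sum_{j\in I}\lambda\cdot x_j\ :\ I\subseteq[1,J]\Big\}.
\end{equation}
Then $|A|\ge16^{-d}\,r^{d(1-2^{-J})}$.
\end{lemma}

\begin{proof}
Let $A_0=A$. We choose $x_1,\dots,x_J$ in turn and set $A_j=\{a\in A_{j-1}:a+\lambda\cdot x_j\in A_{j-1}\}$. The map $x\mapsto\lambda\cdot x$ is injective on $D_j$, so the sum of $|A_j|$ over all choices of $x_j$ is at most $|A_{j-1}|^2$. As $|D_j|\ge(r/4^j)^d$, some choice gives
\[
|A_{j-1}|\ge|A_j|^{1/2}\,(r/4^j)^{d/2}.
\]
The set $A_J$ consists of the translations that send~\eqref{eq:cube} into $A$, so it is non-empty. Therefore $|A|\ge\prod_{j=1}^J(r/4^j)^{d2^{-j}}$, and we conclude using $\sum_jj2^{-j}\le2$.
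\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sup}]
We take $\kappa_1=2^{-18}$. Let $\auto$ be $(n,\Sup)$-separating, of size $s$. Set
\[
\rho=\left\lfloor\frac{nN}{4000d}\right\rfloor,\qquad r=\frac{\rho}{2d},
\]
and let $J\ge0$ be the integer with $n/4<2^J\le n/2$. If $\rho<2$ the claimed bound is less than $1$, so we assume $\rho\ge2$.

Let $\Lambda$ be the set of vectors from Lemma~\ref{lem:manydirections}, rescaled so that their coordinates add up to $1$. Using Lemma~\ref{lem:potential}, fix for each component $H$ of $\auto$ an admissible vector $\mu_H$, normalised in the same way, and a $\mu_H$-potential $\varphi_H$. For $\lambda\in\Lambda$ define
\[
A_\lambda=\bigcup_{H:\ \mu_H=\lambda}\varphi_H(H).
\]
Then $s\ge\sum_{\lambda\in\Lambda}|A_\lambda|$. We show that each $A_\lambda$ satisfies the assumption of Lemma~\ref{lem:cube}. Fix $\lambda\in\Lambda$, its basis $b_1,\dots,b_{d-1}$ from (ii), and vectors $x_j\in D_j$ for $j\in[1,J]$.

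\vskip1em
\noindent\textbf{The graph.}
For $y\in\Z^d$, a \emph{link} of weight $y$ is a path of weight $y$ with $\max(1,\lceil\|y\|/N\rceil)$ edges and fresh inner vertices, together with the reverse edge $(v',-c,v)$ of each of its edges $(v,c,v')$. Its colours can be chosen in $[-N,N]^d$, and it has at most $\|y\|/N$ inner vertices. The graph $G$ has a vertex $v_I$ for each $I\subseteq[1,J]$, and two kinds of links:
\begin{itemize}
\item for $j\in[1,J]$ and $I\subseteq[1,j-1]$, a link of weight $x_j$ from $v_I$ to $v_{I\cup\{j\}}$; these form a tree rooted at $v_\emptyset$;
\item for $j\in[1,d-1]$, a link of weight $b_j$ from $v_\emptyset$ to itself.
\end{itemize}
Its size is at most
\[
2^J+\sum_{j=1}^J\frac{2^{j-1}r}{4^jN}+\frac{1500\,d\rho}{N}\le\frac n2+\frac{1501\,d\rho}{N}\le n.
\]
The weight of every cycle is an integer combination of the $b_j$, and so lies in $\lambda^\perp$. Hence $G$ has a $\lambda$-potential and satisfies $\Sup$.

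\vskip1em
\noindent\textbf{The word.}
Let $\beta_j$ and $\bar\beta_j$ label the link of weight $b_j$ traversed forwards and backwards. Let $\gamma$ label a depth first tour of the tree from $v_\emptyset$ back to $v_\emptyset$. The word
\[
z=\beta_1^s\,\bar\beta_1^s\cdots\beta_{d-1}^s\,\bar\beta_{d-1}^s\,\gamma
\]
labels a cycle of $G$ and has weight zero. For each $I\subseteq[1,J]$ it has a prefix of weight $\sum_{j\in I}x_j$.

Since $\auto$ accepts $z^\omega$, some component $H$ hosts $z$. Then $H$ contains paths labelled $\beta_j^s$ and $\bar\beta_j^s$, so it hosts $\beta_j$ and $\bar\beta_j$ as well. Lemma~\ref{lem:rigid} gives $\mu_H\cdot b_j\ge0$ and $-\mu_H\cdot b_j\ge0$ for all $j$. The $b_j$ span $\lambda^\perp$, so $\mu_H=\lambda$. Applying Lemma~\ref{lem:rigid} to $z$ now shows that $\varphi_H(H)\subseteq A_\lambda$ contains a translate of~\eqref{eq:cube}, as required.

\vskip1em
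\noindent\textbf{The count.}
By Lemmas~\ref{lem:manydirections} and~\ref{lem:cube}, and since $2^{-J}<4/n$,
\[
s\ge\rho^{d(d-1)}\cdot16^{-d}\left(\frac\rho{2d}\right)^{d(1-2^{-J})}\ge(32d)^{-d}\,\rho^{d^2}\,\rho^{-4d/n}.
\]
From $\rho\le2^nN$ we get $\rho^{-4d/n}\ge16^{-d}N^{-4d/n}$. Finally $512d\le32^d$ and $\rho\ge nN/(8000d)$, so
\[
s\ge(\rho/32)^{d^2}N^{-4d/n}\ge\left(2^{-18}\,nN/d\right)^{d^2}N^{-4d/n}.\qedhere
\]
\end{proof}

\subsection{The cost of using separating automata for the supremum limit}
\label{subsec:supdiscussion}

Up to the sign of the weights and the strictness of the threshold, the opponent's objective is here a conjunction of mean payoff objectives with the infimum limit. Such games are coNP-complete when $d$ is part of the input~\cite{VCDHRR15}. Chatterjee and Velner~\cite{CV13} solve them in time $O(n^2mdN\cdot(dnN)^{d^2+2d+1})$, where $m$ is the number of edges, by enumerating directions $\lambda$. For $2\le d\le n$, the automaton of Theorem~\ref{thm:sup} turns a game with objective $\Sup$ into one safety game with at most $m(\kappa_2nN/d)^{d^2}$ edges. The lower bound shows, without any complexity assumption, that no choice of separating automaton lowers the exponent $d^2$.

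For fixed $d$, the number of hyperplanes spanned by short integer vectors was estimated by B{\'a}r{\'a}ny, Harcos, Pach, and Tardos~\cite{BHPT01}, and the exponent $d(d-1)$ already appears there. We proved Lemma~\ref{lem:manydirections} directly because we also need property (i) and constants independent of $d$.

For a disjunction of parity and mean payoff, the black box construction of~\cite{AFGLO21} costs the product of the sizes of the two automata, times the number of priorities. No bound proportional to the product holds for disjunctions in general.

\begin{corollary}
There are prefix independent objectives $W_1,W_2$ over nine colours such that $W_1$, $W_2$, and $W_1\cup W_2$ are positionally determined, and for all $n\ge2$:
\begin{itemize}
\item each $W_i$ has a deterministic $(n,W_i)$-separating automaton of size at most $n$;
\item the least size of an $(n,W_1\cup W_2)$-separating automaton is $\Theta(n^4)$.
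\end{itemize}
\end{corollary}

\begin{proof}
Over the colours $[-1,1]^2$, let $W_i$ require the supremum limit of the averages of coordinate $i$ to be non-negative. This is a mean payoff objective, hence positionally determined. A graph of size at most $n$ satisfying $W_i$ has no cycle negative in coordinate $i$, so it has an $\mathbf e_i$-potential with values in $[0,n-1]$. The proof of Lemma~\ref{lem:counters}, with the single pair $(\mathbf e_i,[0,n-1])$, gives the first item. The second is Theorem~\ref{thm:sup} with $d=2$ and $N=1$.
\end{proof}

The same two counters are separating for the corresponding objectives with the infimum limit, whose disjunction needs only $\Theta(n\log n)$ states. So separating automata for the parts do not determine the cost of the disjunction.

\section*{Conclusions}

For disjunctions of at least two mean payoff objectives with the infimum limit, the universal sequence construction of Anand et al.\ is optimal up to a constant factor once its counters are made sparse. Ordinary counters already suffice when $\log N\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. With the supremum limit, an automaton must devote separate states to many linear combinations of the weights, and this raises the exponent of $nN$ from $1$ to $d^2$.

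Our bounds for the supremum limit match up to a factor $2^{O(d^2)}$ when $2\le d\le n$ and $N\le2^{dn}$. We have not determined the optimal size outside this range. Anand et al.\ also ask for lower bounds for disjunctions of parity and mean payoff, which we have not addressed.

\end{document}
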